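# A shorter proof of uniform quasipolynomial-time trace reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** OpenAI recently showed that a single algorithm recovers any binary string from independent deletion traces, given the length $n$ and the rational retention probability $p$. Its explicit sample and time bounds are quasipolynomial for fixed $p$. We give a shorter, self-contained proof of that theorem for all rational $p\in(0,1]$. The main changes are to carry two signals through the multiscale induction, at scales a constant factor apart, and to smooth them with a one-sided window. For fixed $p$, the resulting algorithm uses $\exp(O_p((\log n)^{2.98}))$ traces and $\exp(O_p((\log n)^3))$ bit operations, and is correct with probability at least $2/3$ on each input.

## 1 Introduction

The deletion channel keeps each bit of a string $x\in\{0,1\}^n$ independently with probability $p$. Its output, called a trace, is the surviving subsequence with no record of the original positions. In worst-case trace reconstruction, an algorithm receives independent traces and must recover $x$ with good probability, whatever $x$ is.

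OpenAI [14] gave a quasipolynomial-time algorithm for each fixed, known, rational $p$. Most of that proof shows that low-order trace statistics refute a wrong prefix even within a semidefinite relaxation. We keep this plan and give a considerably simpler proof of the refutation.

### 1.1 The guarantee

Let $L$ be the total binary length of the numerator and denominator of $p$ in lowest terms, and let $q=1-p$. Logarithms without a base are natural. Following [14], put

$$\mathcal X=1+\frac{\log n}{1+\log(1/q)}\quad(\mathcal X=1\text{ if }q=0),\qquad B(n,p)=p^{-1}(\log n)\,\mathcal X^2(1+\log\mathcal X)^6 .$$

**Theorem 1.1** ([14, Theorem 1.1]). *There are absolute constants $C,c\ge1$ and a single multitape Turing machine with the following behavior. Given $n\ge2$ and a rational $p\in(0,1]$ in binary, it requests at most*

$$M_C(n,p)=\lceil\exp(CB(n,p))\rceil$$

*traces and outputs an $n$-bit string. For each $x\in\{0,1\}^n$, if it is supplied with independent traces of $x$, its output is $x$ with probability at least $2/3$. On any stream of binary strings of length at most $n$, it stops after at most $(n+L+M_C(n,p))^c$ bit operations. Everything except the generation of the traces is counted.*

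In particular, if $q\le n^{-\kappa}$ for fixed $\kappa>0$, the number of traces is polynomial in $n$ and the time is polynomial in $n+L$.

Our machine is deterministic, and the proof gives slightly better bounds than those stated. With absolute implied constants, it uses

$$\exp\big(O(p^{-1}\mathcal X^{1.98}\log n)\big)\ \text{traces and}\ \ (n+L)^{O(1)}\exp\big(O(p^{-1}\mathcal X^{2}\log n)\big)\ \text{bit operations}.\tag{1.1}$$

### 1.2 History and earlier work

The problem goes back to Levenshtein [11] and to Batu, Kannan, Khanna, and McGregor [2]. For fixed $p$, Holenstein, Mitzenmacher, Panigrahy, and Wieder [9] showed that $\exp(\widetilde O(\sqrt n))$ traces suffice. De, O'Donnell, and Servedio [7] and Nazarov and Peres [13] lowered this to $\exp(O(n^{1/3}))$, and Chase [4] to $\exp(\widetilde O(n^{1/5}))$. In the other direction, $n^{\Omega(\log\log n)}$ traces are necessary for each fixed $p\in(0,1)$ [16].

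Burudgunte, Valiant, and Wang [3] proved the first quasipolynomial sample bound. They enlarge a window around the first disagreement of two strings, bound Fourier transforms from below using the abrupt start of the disagreement, and multiply statistics to make them tolerate shifts. The sample bound $M_C(n,p)$ appears in [15], and with a decoder in [14].

The closest work is [14], and we borrow much from it:

- the prefix test by a moment relaxation, in the framework of Lasserre [10] and Parrilo [17];
- products of at most four Fourier sums, and a chain of frequency pairs found by the Poisson inequality (see also [15]);
- a scale schedule that is first linear and then quadratic;
- continuation along a single strip in Cayley coordinates;
- a feasibility iteration of Agmon and Motzkin–Schoenberg type [1, 12].

The generating identity in Section 4.3 is due to Chen, De, Lee, Servedio, and Sinha [5, Section 5.2]. Our product rule for tuple sums is a weighted quasi-shuffle [8]. Lemma 4.1 does the job of [14, Lemma 4.1] and was suggested by the composition rule for averaged operators [6].

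We assume no result from these papers. The only outside tools are the Poisson inequality, the three-lines theorem, Hoeffding's inequality, and standard rational linear algebra.

### 1.3 Proof strategy and the simplifications

A wrong bit at position $d$ is a discrepancy of size one in the statistic $X_d$. In $\log_2\mathcal X+O(1)$ steps, we convert it into a discrepancy in a statistic that varies slowly enough to be seen in traces. Suppose each step turns a discrepancy $e^{-E}$ into $e^{-\mu E}$. The final exponent is then roughly $\mathcal X^{\log_2\mu-1}\log n$, so we want $\mu<8$. Much of the work in [14] goes into reaching $\mu=7.98$. Two changes avoid that work.

**Two scales.** A step needs a frequency $\lambda$ that carries a discrepancy. It also needs pairs of such frequencies with every difference between $0$ and $\lambda$. When one signal has to supply both, the two requirements compete. We take $\lambda$ from one signal and the pairs from a second signal, whose scale is shorter by a large constant factor. The Poisson kernel of the second signal hardly changes under a shift by $\lambda$, so simple averaging finds the pairs. This leaves enough room to sum along the chain with the triangle inequality and still obtain $\mu=7$. The Cauchy matching and Gram chaining lemmas [14, Lemmas 3.2 and 3.4] are not needed.

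**A one-sided window.** We smooth with a negative binomial window that looks only to the left. A product of smoothed statistics at position $c$ then depends only on the bits up to $c$, so it serves as the next signal without modification. This removes the Gaussian window estimate and the contour deformation [14, Sections 3.1 and 3.4]. When the statistics are expanded into tuple sums, each point has its own gap to its right. That observation replaces the spanning-tree argument [14, Section 3.5].

Section 2 states the separation theorem. Section 3 contains the multiscale step, Section 4 deduces separation, and Section 5 gives the decoder.

## 2 Positive functionals and wrong prefixes

We work with complex polynomials in $X_1,\dots,X_n$, reduced by $X_i^2=X_i$, and set $X_i=0$ for $i\notin[n]=\{1,\dots,n\}$. Conjugation acts on coefficients, and $|P|^2$ means $P\overline P$. The sum $\|P\|_1$ of the absolute values of the coefficients is a submultiplicative norm.

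### 2.1 Trace statistics

We count ranks from the *right* end of the trace. For $I=\{r_1<\dots<r_k\}\subseteq[n]$, consider the product of the trace bits with these ranks, taken to be zero if the trace is too short. Its expectation on input $x$ is $T_I(x)$, where

$$T_I=\sum_{n\ge i_1>\dots>i_k\ge1}\ \prod_{a=1}^k p\,\Pr\big[\mathrm{Bin}(i_{a-1}-i_a-1,p)=r_a-r_{a-1}-1\big]\,X_{i_a},\tag{2.1}$$

with $i_0=n+1$ and $r_0=0$. Indeed, each coefficient is the probability that positions $i_1,\dots,i_k$ receive ranks $r_1,\dots,r_k$. These events are disjoint, so $\|T_I\|_1\le1$.

### 2.2 The separation theorem

A *positive functional of degree $2D$* is a linear functional $\mathcal E$ on polynomials of degree at most $2D$ that is real on monomials and satisfies $\mathcal E1=1$ and $\mathcal E|P|^2\ge0$ whenever $\deg P\le D$. On such $P$, the expression $\|P\|_{\mathcal E}=(\mathcal E|P|^2)^{1/2}$ is a seminorm, and Cauchy–Schwarz gives $|\mathcal EP|\le\|P\|_{\mathcal E}$. We say that $\mathcal E$ *fixes* $u\in\{0,1\}^d$ if $\mathcal EP=P(u)$ whenever $P$ involves only $X_1,\dots,X_d$.

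Let $y$ be the least positive integer with $nq^y\le2^y$, and put

$$q_*=\max(q,1/n),\qquad h=12+\lceil\log_2y\rceil,\qquad D=4^h\le4^{13}y^2 .$$

Then

$$y\le2\mathcal X,\qquad \log n\le y\log(2/q_*)\le2\log n.\tag{2.2}$$

The lower bound follows from the definition of $y$ if $q_*=q$, and is clear otherwise. The upper bounds are clear for $y=1$. For $y\ge2$ they follow from $(y-1)\log(2/q)<\log n$ and $2\log(2/q)\ge1+\log(1/q)$.

**Theorem 2.1** (Separation). *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $0<p\le1$, $x\in\{0,1\}^n$ and $d\in[n]$. If $\mathcal E$ is a positive functional of degree $2D$ that fixes $(x_1,\dots,x_{d-1},1-x_d)$, then*

$$\varepsilon:=\max_{1\le|I|\le D}|\mathcal ET_I-T_I(x)|\ \ge\ \exp(-C_0p^{-1}y^{1.98}\log n).$$

In Sections 3 and 4 we fix $x,d,\mathcal E$ as in the theorem and write $\Delta P=\mathcal EP-P(x)$. Thus $|\Delta X_d|=1$, and $\Delta$ vanishes on polynomials in $X_1,\dots,X_{d-1}$. If $P$ is a monomial of degree at most $D$, then $P$ and $1-P$ equal their own squares, so $0\le\mathcal EP\le1$. It follows that

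$$|\Delta P|\le\|P\|_1\qquad(\deg P\le D).\tag{2.3}$$

## 3 Moving two signals to a larger scale

A *feature* is a sequence $A=(A_c)_{c\in\mathbb Z}$ of polynomials of degree at most $D$ such that $A_c$ involves only the variables $X_i$ with $i\le c$, and $A_c=0$ for $c\le0$. In particular, $\Delta A_c=0$ for $c<d$. Sequences are multiplied termwise, and $(\nabla A)_c=A_c-A_{c-1}$.

For a real $\ell>0$ and an integer $E\ge1$, a feature $A$ is an *$(\ell,E)$-witness* if

$$\|(\nabla^rA)_c\|_1\le(9/\ell)^r\qquad\text{for all }c\text{ and all }0\le r\le3E,\tag{3.1}$$

$$|\Delta A_c|\ge e^{-E}\qquad\text{for some }c\in[d,\,d+4E\ell].\tag{3.2}$$

We call any $c$ as in (3.2) a *signal position*.

Given $E$ and an integer $\ell'\ge2$, set $m=21E$. Define a window and the associated filtered features by

$$W(u)=\binom um\Big(\frac1{\ell'}\Big)^{m+1}\Big(1-\frac1{\ell'}\Big)^{u-m},\qquad A^t_c=\sum_{u}W(u)\,e^{\mathrm itu}A_{c-u},\tag{3.3}$$

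where $W(u)=0$ for $u<m$. The frequency $t$ is taken modulo $2\pi$, and $|t|$ denotes its distance from $2\pi\mathbb Z$. From now on $K=10^6$.

**Proposition 3.1** (The multiscale step). *Let $\ell\ge1$. Let $F$ be an $(\ell,E)$-witness and $G$ an $(\ell/K,E)$-witness, both of degree at most $D/4$. Let $\ell'\ge K\ell$ be an integer with $K\log\ell'\le E$. Then some product of one to four of the features*

$$F^t,\quad G^t,\quad\overline{F^t},\quad\overline{G^t}\qquad(|t|\le50K/\ell),\tag{3.4}$$

*with repetitions allowed and $t$ chosen separately for each factor, is an $(\ell',7E)$-witness with a signal position $c\ge\ell'$.*

Assign frequency $t$ to $F^t$ and $G^t$, and frequency $-t$ to their conjugates. A product as in the proposition is *balanced* if the sum $\tau$ of its frequencies satisfies $|\tau|\le1/\ell'$. We show that every balanced product has the required smoothness, and that one of them has a large discrepancy.

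### 3.1 The window

The function $W$ is the law of $m$ plus a sum of $m+1$ independent geometric variables, each with mass function $(1/\ell')(1-1/\ell')^u$ on $u\ge0$. The first difference of this mass function has absolute sum $2/\ell'$. Applying one difference to each of $r$ convolution factors gives

$$\sum_u|\nabla^rW(u)|\le(2/\ell')^r\qquad(0\le r\le m).\tag{3.5}$$

Since $m$ is the mode of $\mathrm{Bin}(m\ell',1/\ell')$, we have $\ell'W(m\ell')\ge1/(m\ell'+1)$. Also $W(u+1)\ge(1-1/\ell')W(u)$. The hypotheses give $E\ge K$, $\ell/\ell'\le1/K$ and $\ell'\le e^{E/K}$, so

$$W(m\ell'+u)\ge\frac{e^{-2u/\ell'}}{2m\ell'^2}\ge\frac{e^{-10E/K}}{42E}\ge e^{-0.01E}\qquad(0\le u\le4E\ell).\tag{3.6}$$

**Lemma 3.2** (Smoothness).

*(a) Every balanced product satisfies (3.1) with $(\ell',7E)$ in place of $(\ell,E)$.*

*(b) Let $A$ be an $(\ell_A,E)$-witness with $\ell_A\le\ell$. If $|\Delta A^t_c|\ge e^{-3E}$ for some $c$, then $|t|\le50/\ell_A$.*

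*Proof.* We use the Leibniz rule

$$\nabla^r(AA')_c=\sum_{i=0}^r\binom ri(\nabla^iA)_c(\nabla^{r-i}A')_{c-i}.$$

It shows that if the $i$th differences of two sequences are bounded by $\alpha^i$ and $\beta^i$ for all $i\le r$, then the $r$th difference of their product is bounded by $(\alpha+\beta)^r$.

(a) For $A\in\{F,G\}$, the sequence $e^{-\mathrm itc}A^t_c$ is the convolution of $W$ with a sequence whose terms have norm at most one. By (3.5), its $r$th difference is bounded by $(2/\ell')^r$ for $r\le m=3\cdot7E$. A balanced product consists of at most four such sequences or their conjugates, multiplied by $e^{\mathrm i\tau c}$. The $r$th difference of this last factor is bounded by $(1/\ell')^r$. The Leibniz rule gives the bound $(9/\ell')^r$.

(b) Sum by parts $3E$ times in (3.3), and apply the Leibniz rule to $u\mapsto W(u)A_{c-u}$. By (3.1) and (3.5),

$$|1-e^{\mathrm it}|^{3E}\,\|A^t_c\|_1\le(2/\ell'+9/\ell_A)^{3E}\le(10/\ell_A)^{3E}.$$

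Now (2.3) gives $|t|\le\frac\pi2|1-e^{\mathrm it}|\le5\pi e/\ell_A<50/\ell_A$. ∎

### 3.2 One frequency from $F$, pairs of frequencies from $G$

Choose signal positions $c_F$ and $c_G$ for the two witnesses. For the rest of this section, fix

$$c=\max(c_F,c_G)+m\ell'.$$

Then $d+\ell'\le c\le d+28E\ell'$, so $c$ is an admissible signal position for the new witness. By (3.6), both $W(c-c_F)$ and $W(c-c_G)$ are at least $e^{-0.01E}$.

**Lemma 3.3** (Choice of frequencies). *There is a frequency $\lambda$ with $|\lambda|\le50/\ell$ and $|\Delta F^\lambda_c|\ge e^{-1.01E}$. Moreover, for every real $\theta\in[-50/\ell,50/\ell]$ there is a frequency $t$ with*

$$|\Delta G^{t+\theta}_c|\,|\Delta G^t_c|\ge e^{-2.2E},\qquad|t|,\,|t+\theta|\le50K/\ell.$$

*Proof.* The trigonometric polynomial $t\mapsto\Delta F^t_c$ has the coefficient $W(c-c_F)\Delta F_{c_F}$, so its maximum modulus is at least $e^{-1.01E}$. Let $\lambda$ attain the maximum. Lemma 3.2(b) bounds $|\lambda|$.

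For the pairs, consider the polynomial

$$\Phi(z)=\sum_{j=d}^cW(c-j)\,\Delta G_j\,z^{j-d}.$$

It satisfies $|\Phi(e^{-\mathrm it})|=|\Delta G^t_c|\le1$, so $\Lambda(t)=-\log|\Delta G^t_c|$ takes values in $[0,\infty]$. Its coefficient in degree $c_G-d\le4E\ell/K$ has modulus at least $e^{-1.01E}$. Put $\sigma=500/\ell$. By Cauchy's estimate, some $z_0$ of modulus $\rho=e^{-\sigma}$ satisfies

$$|\Phi(z_0)|\ge e^{-1.01E-2000E/K}\ge e^{-1.02E}.$$

Let $w(t)=(1-\rho^2)/(2\pi|e^{-\mathrm it}-z_0|^2)$ be the Poisson probability density at $z_0$. The Poisson inequality for the subharmonic function $\log|\Phi|$ states that

$$\int\Lambda(t)w(t)\,dt\le-\log|\Phi(z_0)|\le1.02E.$$

Since $1+\rho^2-2\rho\cos\varphi\ge(1-\rho^2)|\sin\varphi|$ for all $\varphi$, we have $|(\log w)'|\le2\rho/(1-\rho^2)\le1/\sigma$. Hence $w(t-\theta)\le e^{0.1}w(t)$, and

$$\int\big(\Lambda(t)+\Lambda(t+\theta)\big)w(t)\,dt\le(1+e^{0.1})\,1.02E<2.2E.$$

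Choose $t$ with $\Lambda(t)+\Lambda(t+\theta)\le2.2E$. Both terms are nonnegative, so each is at most $2.2E$. Lemma 3.2(b) then bounds $|t|$ and $|t+\theta|$. ∎

### 3.3 A balanced product with a large discrepancy

*Proof of Proposition 3.1.* By Lemma 3.2(a), it suffices to find a balanced product $P$ with $|\Delta P_c|\ge e^{-7E}$. Suppose there is none, and put $\delta=e^{-3.5E}$.

If $A$ is one of the features (3.4), then $|A|^2$ is balanced. Therefore

$$|\mathcal EA_c|^2\le\mathcal E|A_c|^2\le|A_c(x)|^2+\delta^2,\qquad\text{and so}\qquad|\Delta A_c|\le2|A_c(x)|+\delta.$$

Each factor supplied by Lemma 3.3 has $|\Delta A_c|\ge e^{-2.2E}\ge3\delta$. For these factors, $|A_c(x)|\ge|\Delta A_c|/3$.

Represent $\lambda$ in $[-\pi,\pi]$, and set $J=4\ell'$ and $\theta_i=i\lambda/J$. For $0<i<J$, take the frequency $t_i$ that Lemma 3.3 gives for $\theta_i$. Define

$$U_0=1,\qquad U_i=G^{t_i+\theta_i}_c\,\overline{G^{t_i}_c}\quad(0<i<J),\qquad U_J=F^\lambda_c.$$

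Each $U_i$ has at most two factors, has total frequency $\theta_i$, and satisfies $e^{-2.2E}/9\le|U_i(x)|\le1$. Put $V_i=U_i/U_i(x)$.

The polynomial $|V_i-V_{i-1}|^2$ vanishes at $x$. Since $|\theta_i-\theta_{i-1}|\le1/\ell'$, it is a linear combination of balanced products at $c$ and possibly the constant $1$. The coefficients of this combination have absolute sum at most $(18e^{2.2E})^2$. Consequently

$$\|V_i-V_{i-1}\|_{\mathcal E}^2=\Delta|V_i-V_{i-1}|^2\le(18e^{2.2E}\delta)^2.$$

The triangle inequality now gives

$$|\Delta F^\lambda_c|=|U_J(x)|\,|\mathcal E(V_J-V_0)|\le\|V_J-V_0\|_{\mathcal E}\le72\,\ell'e^{-1.3E}<e^{-1.01E}.$$

This contradicts the choice of $\lambda$. ∎

## 4 From a witness to separation of trace statistics

We iterate Proposition 3.1 until the signal position reaches the right end of the string. We then expand the last witness into exponentially weighted tuple sums and bound their discrepancies in terms of $\varepsilon$.

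### 4.1 The scales

Define

$$b=K^2\lceil y^{1/6}/q_*\rceil,\qquad\ell_0=1,\qquad\ell_{j+1}=b\max(\ell_j,\ \ell_j^2/b^{12}),\qquad E_j=7^j\lceil2K\log b\rceil.$$

Thus $\ell_j=b^j$ for $j\le12$, and $\ell_j=b^{11+2^{j-12}}$ for $j\ge12$. By (2.2) and the definitions of $h$ and $D$,

$$\ell_h\ge b^y\ge n,\qquad D\le b^{12}.\tag{4.1}$$

The number $\ell_{j+1}/K$ is an integer and is at least $K\ell_j$. Also $\ell_{j+1}\le b\ell_j^2$, so $\ell_j\le b^{2^j-1}$ and $K\log\ell_{j+1}\le E_j$.

For $0\le j\le h$ we construct an $(\ell_j,E_j)$-witness $F^{(j)}$ and an $(\ell_j/K,E_j)$-witness $G^{(j)}$, both of degree at most $4^j$. For $j=0$, take both to be $(X_c)_c$. Its $r$th difference has norm at most $2^r$, and $d$ is a signal position. To pass from $j$ to $j+1$, apply Proposition 3.1 to $F^{(j)}$ and $G^{(j)}$ twice, once with $\ell'=\ell_{j+1}$ and once with $\ell'=\ell_{j+1}/K$. At the last stage, (4.1) gives

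$$|\Delta F^{(h)}_c|\ge e^{-E_h}\qquad\text{for some }c\ge n.\tag{4.2}$$

### 4.2 Expansion into tuple sums

A *word* is a list $z=(z_1,\dots,z_k)$, with $k\ge1$, of *letters* in the open unit disk. With the convention $0^0=1$, put

$$S_c(z)=\sum_{c\ge i_1>\dots>i_k}X_{i_1}\cdots X_{i_k}\,z_1^{c-i_1}z_2^{i_1-i_2}\cdots z_k^{i_{k-1}-i_k},\qquad H(z)=\prod_{a=1}^k(1-|z_a|)^{-2}.$$

We regard $z_a$ as belonging to the point $i_a$. It is raised to the length of the gap on the right of that point.

An *expansion* of a feature $A$ is a complex measure $\nu$ on words such that $A_c=\int S_c(z)\,d\nu(z)$ for all $c$. Its *cost* is $\int H\,d|\nu|$.

The letters will lie in the regions

$$\Omega_\alpha=\big\{z:\ |z|<1,\ \ |1-z|^2\le R\,(1-|z|)(|1-z|+\alpha)\big\},\qquad R=2K^4b,\quad\alpha>0.$$

These contain $0$, increase with $\alpha$, and are invariant under conjugation.

**Lemma 4.1** (Multiplying letters). *If $z\in\Omega_\alpha$ and $z'\in\Omega_\beta$, then $zz'\in\Omega_{\alpha+\beta}$.*

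*Proof.* Put $\vartheta=|1-z|+|z||1-z'|\ge|1-zz'|$. Since $1-|zz'|=(1-|z|)+|z|(1-|z'|)$, the hypotheses and Cauchy–Schwarz give

$$\vartheta^2\le R(1-|zz'|)(\vartheta+\alpha+\beta).$$

The claim follows because $\vartheta^2/(\vartheta+\alpha+\beta)$ increases with $\vartheta$. ∎

**Lemma 4.2** (Expanding the witnesses). *For $0\le j\le h$, the features $F^{(j)}$ and $G^{(j)}$ have expansions of cost at most $e^{20E_j}$. These use only words of length at most $4^j$ whose letters lie in $\Omega_{4^j/D}$ and have modulus at most $1-1/(2\ell_j)$.*

*Proof.* For $j=0$, use $X_c=S_c(0)$. We follow the operations that lead from stage $j$ to stage $j+1$. Conjugation changes none of the bounds.

*Filtering.* Let $\omega=e^{\mathrm it}\big(1-1/\ell'+e^{\mathrm i\varphi}/(2\ell')\big)$. For $u\ge0$, the binomial theorem gives

$$W(u)e^{\mathrm itu}=\frac{2^m}{\ell'}\int_0^{2\pi}e^{-\mathrm im\varphi}\,\omega^u\,\frac{d\varphi}{2\pi}.$$

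Summing a finite geometric series gives

$$\sum_{u\ge0}\omega^uS_{c-u}(z)=\frac{\omega\,S_c(\omega,z_2,\dots,z_k)-z_1S_c(z)}{\omega-z_1}.$$

Here $1/(2\ell')\le1-|\omega|\le3/(2\ell')$, so $|\omega-z_1|\ge1/(2\ell_j)-3/(2\ell')\ge1/\ell'$. Filtering therefore preserves word lengths and multiplies the cost by at most $2^m(4\ell'^2+1)$. Since $m=21E_j$, each filtered feature has an expansion of cost at most $e^{34.6E_j}$.

The only new letters are the numbers $\omega$. They satisfy $|\omega|\le1-1/(2\ell_{j+1})$ and $|1-\omega|\le|t|+3/(2\ell')\le K^2/\ell_j$. By (4.1),

$$\frac{|1-\omega|^2}{|1-\omega|+1/D}\le K^4\min\Big(\frac1{\ell_j},\frac{b^{12}}{\ell_j^2}\Big)=\frac{K^4b}{\ell_{j+1}}\le R(1-|\omega|).$$

Thus $\omega\in\Omega_{1/D}$.

*Multiplication.* Let $z$ and $z'$ have lengths $k$ and $k'$. Group the terms of $S_c(z)S_c(z')$ according to the ranks that the two tuples occupy in their union. There are at most $4^{k+k'}$ patterns.

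Split each old gap into gaps of the union, and use $X_i^2=X_i$ at common points. The terms with a given pattern then sum to $S_c(z'')$ for one word $z''$ of length at most $k+k'$. Each letter of $z''$ is a letter of $z$, a letter of $z'$, or a product of one of each.

A point of the union comes from at least one old tuple, and its new gap lies inside its gap in that tuple. Its new letter therefore has its old letter as a factor. Distinct points use distinct entries of $z$ and $z'$ in this way, so $H(z'')\le H(z)H(z')$. Hence the cost of a product of two expansions is at most $4^{k+k'}$ times the product of their costs, where $k$ and $k'$ bound the word lengths.

A new witness is a product of at most four filtered features. Its words have length at most $4^{j+1}$. Its letters have the required modulus, and they lie in $\Omega_{4^{j+1}/D}$ by Lemma 4.1. Its cost is at most

$$4^{3\cdot4^{j+1}}e^{138.4E_j}\le e^{140E_j}=e^{20E_{j+1}}.\qquad∎$$

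### 4.3 The generating identity and continuation

**Lemma 4.3** (Transfer to traces). *Let $\eta=(1+6Rq/p)^{-1}$. Every word $z$ of length $k\le D$ with letters in $\Omega_1$ satisfies*

$$|\Delta S_n(z)|\le H(z)\,(12R)^D\,\varepsilon^\eta.$$

*Proof.* For an arbitrary word $z$ of length $k$, define

$$\Psi(z)=\Delta S_n(z)\prod_{a}(1-z_a)^2,\qquad\xi_a=\operatorname{Re}\frac{1+z_a}{1-z_a}=\frac{1-|z_a|^2}{|1-z_a|^2}.$$

We bound $\Psi$ in two ways. First, use (2.3) and sum over the gaps independently. This gives

$$|\Psi(z)|\le\prod_a\frac{|1-z_a|^2}{1-|z_a|}\le\prod_a\frac2{\xi_a}.\tag{4.3}$$

Second, write $z_a=q+pv_a$. The generating function of $\mathrm{Bin}(g,p)$ at $v_a$ is $z_a^g$, so (2.1) yields

$$p^kS_n(z)=z_2\cdots z_k\sum_{I=\{r_1<\dots<r_k\}}T_I\prod_av_a^{r_a-r_{a-1}-1}.$$

Direct expansion shows that $p(1-|v_a|^2)=|1-z_a|^2(\xi_a-q/p)$. If $\xi_a>q/p$ for every $a$, then all $|v_a|<1$, and

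$$|\Psi(z)|\le\varepsilon\prod_a\frac{|1-z_a|^2}{p(1-|v_a|)}\le\varepsilon\prod_a\frac2{\xi_a-q/p}.\tag{4.4}$$

Now let the letters of $z$ lie in $\Omega_1$. Then $|1-z_a|^2\le3R(1-|z_a|)$, so $\xi_a\ge1/(3R)$. On the strip $-1/(6R)\le\operatorname{Re}s\le q/p$, define a word $z(s)$ by

$$\frac{1+z_a(s)}{1-z_a(s)}=\frac{1+z_a}{1-z_a}+s.$$

This replaces $\xi_a$ by $\xi_a+\operatorname{Re}s\ge1/(6R)$, so the letters stay in the unit disk and are analytic in $s$. By (4.3), $|\Psi(z(s))|\le(12R)^k$ throughout the strip. By (4.4), it is at most $\varepsilon(6R)^k$ on the right edge.

The three-lines theorem states that a bounded analytic function with bounds $M_0$ and $M_1$ on the left and right edges of a strip is bounded by $M_0^{1-\eta}M_1^\eta$ at the fraction $\eta$ of the way across. For our $\eta$, that line passes through $s=0$. Hence $|\Psi(z)|\le(12R)^k\varepsilon^\eta$. Finally, $\prod_a|1-z_a|^{-2}\le H(z)$. ∎

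### 4.4 The separation bound

*Proof of Theorem 2.1.* For $c\ge n$ we have $S_c(z)=z_1^{c-n}S_n(z)$. Combining (4.2) with Lemmas 4.2 and 4.3 gives

$$e^{-E_h}\le e^{20E_h}(12R)^D\varepsilon^\eta.$$

Since $12R\le b^4$, we have $D\log(12R)\le E_h$. Therefore

$$\log(1/\varepsilon)\le22E_h(1+6Rq/p).$$

The definition of $b$ gives $Rq=O(y^{1/6})$. By (2.2), $y\log b=O((1+\log y)\log n)$. Since $\log_27<2.81$, we also have $E_h=O(y^{2.81}\log b)$. Thus

$$\log(1/\varepsilon)=O\big(p^{-1}y^{1.81+1/6}(1+\log y)\log n\big)=O(p^{-1}y^{1.98}\log n).\qquad∎$$

## 5 The decoder

The algorithm is that of [14, Section 5], with a shorter analysis. We add a small multiple of the identity to the constraint matrix, so that a true completion already has the slack that the iteration needs.

### 5.1 The constraints for a prefix

Fix an integer $C_1>C_0+2$, and set

$$\zeta=2^{-C_1\lceil1/p\rceil\lceil y^{1.98}\rceil\lceil\log_2n\rceil}.$$

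Then $4\zeta$ is smaller than the lower bound in Theorem 2.1. Request $n\zeta^{-2}$ traces. For $1\le|I|\le D$, let $\hat T_I\in[0,1]$ be the empirical mean of the product of the bits with ranks in $I$.

By Hoeffding's inequality, a mean of $T$ independent $[0,1]$-valued variables deviates from its expectation by more than $\zeta$ with probability at most $2e^{-2T\zeta^2}$. So with probability at least $1-2^{n+1}e^{-2n}>2/3$,

$$|\hat T_I-T_I(x)|\le\zeta\qquad\text{for all }1\le|I|\le D.\tag{5.1}$$

Fix a candidate prefix $u\in\{0,1\}^d$. Let $s=(s_J)$ be a real vector indexed by the nonempty sets $J\subseteq\{d+1,\dots,n\}$ with $|J|\le2D$, and put $s_\emptyset=1$. Define a functional $\mathcal E_s$ as follows. Substitute $X_i=u_i$ for $i\le d$ and $X_i=(1+Y_i)/2$ for $i>d$, reduce by $Y_i^2=1$, and replace $\prod_{i\in J}Y_i$ by $s_J$. This functional fixes $u$. It is positive of degree $2D$ whenever the matrix

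$$M(s)=(s_{J\triangle J'})_{|J|,|J'|\le D}$$

is positive semidefinite.

Let $Q(s)$ be the block diagonal matrix formed from $M(s)$ and the $1\times1$ blocks $\zeta\pm(\mathcal E_sT_I-\hat T_I)$. Let $N$ be its order. The vector $s$ has at most $N^2$ coordinates, since each occurs in $M(s)$. Because $\|T_I\|_1\le1$, each entry of $Q(s)$ is an affine function of $s$ whose linear coefficients have absolute sum at most one.

**Lemma 5.1.** *Assume (5.1). If $u$ is a prefix of $x$, then $Q(s^*)\succeq0$ for some $s^*$ with coordinates $\pm1$. If $u=(x_1,\dots,x_{d-1},1-x_d)$, then no $s$ satisfies $Q(s)+\zeta\,\mathrm{Id}\succeq0$.*

*Proof.* In the first case, take $s^*_J=\prod_{i\in J}(2x_i-1)$, so that $\mathcal E_{s^*}$ is evaluation at $x$.

In the second case, suppose such an $s$ exists, and put $s'=s/(1+\zeta)$. Then

$$M(s')=\frac{M(s)+\zeta\,\mathrm{Id}}{1+\zeta}\succeq0,\qquad\mathcal E_{s'}=\frac{\mathcal E_s+\zeta\mathcal E_0}{1+\zeta}.$$

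The functional $\mathcal E_0$ averages over the completions of $u$, so $\mathcal E_0T_I\in[0,1]$. Since $|\mathcal E_sT_I-\hat T_I|\le2\zeta$, we obtain $|\mathcal E_{s'}T_I-\hat T_I|\le3\zeta$. Hence $|\mathcal E_{s'}T_I-T_I(x)|\le4\zeta$ for all $1\le|I|\le D$, contrary to Theorem 2.1. ∎

### 5.2 Testing the constraints

**Lemma 5.2.** *There is a deterministic test that accepts if $Q(s^*)\succeq0$ for some $s^*$ with coordinates $\pm1$, and rejects if no $s$ satisfies $Q(s)+\zeta\,\mathrm{Id}\succeq0$. Whether or not either case holds, its running time is polynomial in $N$, $1/\zeta$, and the bit length of the coefficients of $Q$.*

*Proof.* Start at $s=0$ and perform the following round at most $2N^4\zeta^{-2}+1$ times. Reject if no round accepts.

If all leading principal minors of $Q(s)+\zeta\,\mathrm{Id}$ are positive, this matrix is positive definite, and we accept. Otherwise write its smallest leading block with nonpositive determinant as $\begin{pmatrix}P&w\\w^{\mathsf T}&\alpha\end{pmatrix}$, where $\alpha$ is a scalar and $P$ may be empty. The vector $v=(-P^{-1}w,1,0,\dots,0)$ satisfies

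$$v^{\mathsf T}(Q(s)+\zeta\,\mathrm{Id})v=\alpha-w^{\mathsf T}P^{-1}w\le0.$$

Thus the affine function $f=v^{\mathsf T}Q(\cdot)v/\|v\|_2^2$ has $f(s)\le-\zeta$. Its gradient $g$ satisfies $\|g\|_2\le\|v\|_1^2/\|v\|_2^2\le N$. Replace $s$ by $s+\zeta g/N^2$, and round each coordinate to a nearest multiple of $\gamma=\zeta^2/(8N^4)$.

The claim about rejection is immediate. Suppose that $s^*$ exists. Initially $\|s-s^*\|_2^2\le N^2$. In a round that does not accept, $f(s^*)\ge0$ gives $\langle s^*-s,g\rangle\ge\zeta$, so the update lowers the squared distance by at least $\zeta^2/N^2$. Rounding moves $s$ by at most $N\gamma$, and so raises the squared distance by at most $3N^2\gamma<\zeta^2/(2N^2)$. Hence at most $2N^4\zeta^{-2}$ rounds fail to accept.

On any input, the coordinates of $s$ are multiples of $\gamma$ and change by at most one per round. They therefore have $O(\log(N/\zeta))$ bits. Rational determinants and linear systems can be computed in polynomial time, which proves the time bound. ∎

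### 5.3 The algorithm and its bit complexity

*Proof of Theorem 1.1 and of (1.1).* Compute the estimates $\hat T_I$ and start with the empty prefix. Apply Lemma 5.2 to the current prefix followed by $1$. Append $1$ if the test accepts, and $0$ otherwise. After $n$ steps, output the result. On the event (5.1), Lemmas 5.1 and 5.2 show by induction that every appended bit is correct.

The number of traces is $n\zeta^{-2}=\exp(O(p^{-1}y^{1.98}\log n))$.

The parameters are found by integer comparisons in time polynomial in $n+L$. In particular, $y\le3\log n$ by (2.2), and $\lceil y^{1.98}\rceil$ is the least positive integer whose $50$th power is at least $y^{99}$. Writing out $\zeta$ takes $O(\log(1/\zeta))$ bits.

Each list of rank sets, position tuples, or moment indices has at most $(n+1)^{2D}=\exp(O(y^2\log n))$ members. A monomial of $T_I$ expands into at most $2^D$ monomials in the $Y_i$. The coefficients of $Q$ are computed from (2.1) and the empirical counts, and their bit length is polynomial in $n+L+D+\log(1/\zeta)$.

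Thus reading the traces, forming the matrices, running the $n$ tests and writing the output take $(n+L)^{O(1)}\exp(O(p^{-1}y^2\log n))$ bit operations. This count does not use (5.1), so it holds on every stream. Storing the lists on tapes adds only polynomial overhead.

Since $y\le2\mathcal X$, this proves (1.1). Finally, $\log2\le p^{-1}\mathcal X^2\log n\le B(n,p)$, so Theorem 1.1 follows for sufficiently large absolute constants $C$ and $c$. ∎

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian J. Math.* 6 (1954).

[2] T. Batu, S. Kannan, S. Khanna, and A. McGregor. Reconstructing strings from random traces. SODA 2004.

[3] A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[4] Z. Chase. Separating words and trace reconstruction. STOC 2021.

[5] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. arXiv:2008.12386, 2020.

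[6] P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *J. Math. Anal. Appl.* 425 (2015).

[7] A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. STOC 2017.

[8] M. E. Hoffman. Quasi-shuffle products. *J. Algebraic Combin.* 11 (2000).

[9] T. Holenstein, M. Mitzenmacher, R. Panigrahy, and U. Wieder. Trace reconstruction with constant deletion probability and related results. SODA 2008.

[10] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).

[11] V. I. Levenshtein. Efficient reconstruction of sequences. *IEEE Trans. Inform. Theory* 47 (2001).

[12] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian J. Math.* 6 (1954).

[13] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. STOC 2017.

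[14] OpenAI. Uniform quasipolynomial-time trace reconstruction. Preprint, github.com/openai/math, October 5, 2026.

[15] OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, github.com/openai/math, October 5, 2026.

[16] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, September 24, 2026.

[17] P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.* 96 (2003).
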